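\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\gen}{\operatorname{gen}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\by}{\mathbf y}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bphi}{\boldsymbol\phi}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cJ}{\mathcal J}
\newcommand{\XX}{\check{\hat X}}

\title{\bf A Short Proof of the Feedback Theorem for the Linear Quadratic
Stackelberg Game with Overlapping Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad Shi, Wang and Xiong represented the leader's optimal control in a stochastic linear quadratic Stackelberg game with overlapping information as a feedback of state estimates. They assumed four invertibility conditions and the solvability of a system of four Riccati equations. We give a short proof of this theorem, with errors in its printed coefficients corrected, by treating the players' conditional expectations as part of the coefficients. The data are bounded and deterministic, the weights are nonnegative, and the leader's control weight is uniformly positive. The state and both controls may enter every diffusion term. The identity that proves optimality also shows that the leader's Riccati system is solvable on every finite horizon and that the four invertibility conditions always hold. We also correct the follower's response and, under the original positivity assumption on the follower's Riccati equation, obtain the unique open-loop Stackelberg equilibrium in feedback form.

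\vspace{2mm}
\noindent{\bf Keywords:}\quad Stackelberg game, overlapping information, Riccati equation, conditional expectation

\section{Introduction}

For square integrable random vectors we write $\langle\xi,\eta\rangle=\mathbb E[\xi^\top\eta]$ and $\|\xi\|^2=\langle\xi,\xi\rangle$. Thus the brackets include the expectation, and they are Euclidean on deterministic vectors. The adjoint of an operator $M$ is $M^*$, and its norm is $|M|$. Tuples of vectors are read as columns. Ordinary differential equations hold almost everywhere, for absolutely continuous functions. Time arguments are usually omitted.

\subsection{Motivation}

In the game of Shi, Wang and Xiong \cite{SWX}, the follower observes the Brownian motions $W_1,W_3$ and the leader observes $W_2,W_3$. Each process therefore has three estimates, one for each player and one for their common information. The length of the proof in \cite{SWX} comes from writing out each estimate separately. We look for a calculation that handles them together. It must keep track of one effect, which can already be seen with a single player: noise that a player does not observe goes into the estimation error, where that player cannot correct it.

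{\it Example 1.1:} Let $dx=u_1dt+u_1dW_2$ on $[0,1]$, with $x(0)=1$. The follower chooses $u_1$, adapted to $(W_1,W_3)$, to minimize
\[
\mathbb E\,x(1)^2=\mathbb E\Big[\Big(1+\int_0^1u_1dt\Big)^2+\int_0^1u_1^2dt\Big].
\]
By the Cauchy--Schwarz inequality the minimum is $1/2$, attained at $u_1\equiv-1/2$. With complete information, the Riccati solution is $e^{t-1}$ and the feedback is $-x$. Theorem 2.1 of \cite{SWX} applies this feedback to the estimate of $x$. The result is $u_1=-e^{-t}$, which has the larger cost $(1+e^{-2})/2$.

So the follower's formula in \cite{SWX} needs a correction. We shall solve the leader's problem in a form that covers both the printed response and the corrected one.

\subsection{Problem formulation}

Let $W_1,W_2,W_3$ be independent standard Brownian motions on $[0,T]$. Denote by $\mathcal F_t$ the augmented filtration of all three, and by $\mathcal G^j_t$ that of $(W_j,W_3)$, $j=1,2$. All processes below are $\mathcal F_t$-progressively measurable and square integrable on $[0,T]\times\Omega$. Put $W_0(t)=t$, and for $f=(f_0,f_1,f_2,f_3)$ write $f\cdot dW=\sum_{i=0}^3f_i\,dW_i$. The $\mathbb R^n$-valued state satisfies
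\begin{equation}\label{state}
dx=(Ax+Bu_1+Cu_2)\cdot dW,\qquad x(0)=x_0\in\mathbb R^n,
\end{equation}
where $A$ is the block column of the matrices $A_0,\dots,A_3$, and similarly for $B$ and $C$. Player $j$ chooses $u_j$ in the space $\mathcal U_j$ of $\mathbb R^{k_j}$-valued $\mathcal G^j_t$-adapted processes and pays
\begin{equation}\label{cost}
J_j=\frac12\int_0^T\big(\langle Q_jx,x\rangle+\langle N_ju_j,u_j\rangle\big)dt
+\frac12\langle G_jx(T),x(T)\rangle .
\end{equation}
For each $u_2$ the follower minimizes $J_1$. The leader minimizes $J_2$ along this response. The resulting pair is an open-loop {\it Stackelberg equilibrium}.

Our standing assumptions are that the coefficients are deterministic, measurable and bounded, and that the weights are symmetric with
\[
Q_1,\ Q_2,\ G_1,\ G_2,\ N_1\ge0,\qquad N_2\ge\delta I\quad\text{for some }\delta>0 .
\]
Deterministic coefficients are implicit in \cite{SWX}, where they are taken out of conditional expectations and the Riccati solutions are deterministic. That paper also requires $\sup_t\|u_j(t)\|<\infty$. Our equilibrium controls have this property, and we prove their optimality in the larger spaces $\mathcal U_j$.

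\subsection{Literature review and contribution}

Yong \cite{Y02} treated the game with complete information. He wrote the leader's problem as the control of a forward-backward system, stacked the state with an adjoint variable, and decoupled the result by a Riccati equation. Shi, Wang and Xiong \cite{SWX} extended this scheme to overlapping information, with a four-term relation between the forward and backward variables. We keep their adjoint equation, stacking and relation. Their main theorem closes their Subsection 2.2, where it is labelled Theorem 3.2. It says that if their Riccati system has a solution and their invertibility conditions (A2.2)--(A2.5) hold, then the closed-loop filtering equations solve the optimality system, and the associated feedback is optimal for the leader. They left the solvability of the Riccati system open. Si and Shi \cite{SS} followed the same method for two leaders and two followers, and we know of no shorter proof. L\"u, Ma and Wang \cite{LMW} report that, even with complete information, solvability of the open-loop Stackelberg Riccati equation is known only in special cases.

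Several of our tools are borrowed. Splitting a state into its mean and an orthogonal remainder is standard in mean-field control (Yong \cite{Y13}), and the splitting into four parts used here is Hoeffding's decomposition \cite{H}. Wei, Yong and Yu \cite{WYY} treated expectations as operator coefficients. A Lyapunov equation coupled with a Riccati equation, as in our follower's problem, appears for partial information control in Li, Wang, Xiong and Zhang \cite{LWXZ}. The sign condition used in Section 3 is a form of the monotonicity of Hu and Peng \cite{HP}, a method that Li and Yu \cite{LY} developed for Stackelberg games.

This paper adds the following.

(i) We prove the main theorem of \cite{SWX} from one product rule and one duality identity. The term-by-term It\^o expansion becomes a single line. The four successive eliminations become a single inverse, and the four Riccati equations become a single equation. No maximum principle or verification theorem is used.

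(ii) Under the standing assumptions, the same duality identity shows that the leader's Riccati equation is solvable and that the inverse exists. The hypotheses of the theorem can therefore be dropped.

(iii) We correct the follower's response and obtain the unique equilibrium under assumption (A2.1) of \cite{SWX}, stated as (H1) below.

Some block matrices printed in \cite{SWX} are wrong, and with those entries the main theorem is false (Remark 2.2). What we prove is that theorem with the matrices recomputed from the leader's state equation. All equation numbers and corrections refer to the arXiv version of \cite{SWX}; we have not compared the formulas of the journal version.

Section 2 solves the two players' problems. The proof of the main theorem needs only its opening part and Subsection 2.2. Section 3 solves the Riccati equations, and Section 4 contains closing comments.

\section{Main results}

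Let $E_j=\mathbb E[\,\cdot\,|\mathcal G^j_T]$, acting on $L^2(\mathcal F_T)$. By independence, $E_1$ integrates out the path of $W_2$, and $E_2$ integrates out the path of $W_1$. Hence they are commuting orthogonal projections, and $E_j\xi(t)=\mathbb E[\xi(t)|\mathcal G^j_t]$ for adapted $\xi$. We write $\hat\xi=E_1\xi$, $\check\xi=E_2\xi$ and $\check{\hat\xi}=E_1E_2\xi$.

A {\it filter matrix} is an operator
\[
M=M_1+M_2E_1+M_3E_2+M_4E_1E_2
\]
with deterministic matrices $M_k$. Its four {\it values} are $M^{ab}=M_1+aM_2+bM_3+abM_4$, for $a,b\in\{0,1\}$. We have
\begin{equation}\label{values}
M=M^{00}(I-E_1)(I-E_2)+M^{10}E_1(I-E_2)+M^{01}(I-E_1)E_2+M^{11}E_1E_2 .
\end{equation}
The four projections here are mutually orthogonal and sum to $I$. So sums, products, adjoints and inverses of filter matrices are computed value by value. Every filter matrix commutes with $E_1$ and $E_2$. Define
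\begin{equation}\label{sharp}
M^\sharp=\diag(0,\ M_1+M_2E_1,\ M_1+M_3E_2,\ M),
\quad\text{so that}\quad (M^\sharp)^{ab}=\diag(0,M^{a0},M^{0b},M^{ab}),
\end{equation}
and let $\iota$ be the map $v\mapsto(v,0,0,0)$.

We keep a backward process and its martingale integrands in one vector $\by=(y,z_1,z_2,z_3)$, and write
\[
\gen\by=g\qquad\text{for}\qquad -dy=g\,dt-\sum_{i=1}^3z_i\,dW_i .
\]
If also $dx=f\cdot dW$, then It\^o's product formula gives
\begin{equation}\label{dual}
\langle x(T),y(T)\rangle-\langle x(t),y(t)\rangle
=\int_t^T\big(\langle f,\by\rangle-\langle x,g\rangle\big)ds .
\end{equation}
For a bounded filter matrix $M(\cdot)$, the linear equations $dx=(Mx+h)\cdot dW$ and $\gen\by=M\by+h$ have unique solutions for square integrable initial and terminal data, respectively. Indeed, the usual Picard iterations use $M$ only through the bound $\|M\xi\|\le c\|\xi\|$; see \cite{EPQ,WYY}.

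The next lemma is the only filtering fact we need. It restates a standard rule (\cite[Lemma 5.4]{X}), and we include the proof.

\vspace{2mm}
\noindent{\bf Lemma 2.1}\quad{\it If $dx=f\cdot dW$ and the filter matrix $M(t)$ is Lipschitz in $t$, then}
\[
\gen(\iota Mx+M^\sharp f)=-\dot Mx-Mf_0 .
\]

\noindent{\it Proof.}\quad Let $\xi\in L^2(\mathcal F_r)$ and $\Delta=W_i(s)-W_i(r)$ with $s>r$. If $i\ne2$, then $\Delta$ is $\mathcal G^1_T$-measurable, so $E_1(\xi\Delta)=(E_1\xi)\Delta$. If $i=2$, then $\Delta$ is centered and independent of $\mathcal F_r\vee\mathcal G^1_T$, so $E_1(\xi\Delta)=0$. Approximating $f$ by step processes, we see that $E_1$ passes under the integrals in $dx=f\cdot dW$ and deletes the $dW_2$ term. Likewise $E_2$ deletes the $dW_1$ term, and $E_1E_2$ deletes both. Apply the ordinary product rule to $M_1x$, $M_2E_1x$, $M_3E_2x$ and $M_4E_1E_2x$, and add. $\Box$

\subsection{Problem of the follower}

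We minimize $J_1$ over the controls with $u_1=Eu_1$. The follower's problem is the case $E=E_1$. The complete information case $E=I$ will serve for comparison. For a self-adjoint filter matrix $P$, set
\[
R=N_1+B^\top P^\sharp B,\qquad S=B^\top(\iota P+P^\sharp A),\qquad H=R^{-1}E,
\]
and consider
\begin{equation}\label{ricF}
\dot P+PA_0+A_0^\top P+A^\top P^\sharp A+Q_1-S^*HS=0,\qquad P(T)=G_1 .
\end{equation}
Call a solution {\it regular} if $R$ is uniformly positive definite. For $E=I$ and an ordinary matrix $P=P_1$, this is equation (2.16) of \cite{SWX}. Assumption (A2.1) there, with positivity understood uniformly in $t$, is the following.

\vspace{1mm}
\noindent{\bf (H1)}\quad{\it For $E=I$, equation \eqref{ricF} has a regular matrix-valued solution $P_1$ on $[0,T]$.}
\vspace{1mm}

Theorem 3.1 will show that (H1) yields a regular solution for $E=E_1$ as well.

Let $P$ be regular and fix $u_2$. Define $\bphi=(\phi,\beta_1,\beta_2,\beta_3)$ by the linear equation
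\begin{equation}\label{phi}
\gen\bphi=(A-BHS)^*\psi+PC_0u_2,\qquad \phi(T)=0,
\qquad\text{where }\psi=\bphi+P^\sharp Cu_2 .
\end{equation}
It does not depend on $u_1$. For any $u_1=Eu_1$, put $f=Ax+Bu_1+Cu_2$ and $w=Sx+B^\top\psi$. Apply \eqref{dual} to $x$ and $\iota Px+P^\sharp f+2\bphi$, using Lemma 2.1. This shows that $2J_1-\langle x_0,P(0)x_0+2\phi(0)\rangle$ is the time integral of
\[
\langle(\dot P+Q_1)x,x\rangle+\langle N_1u_1,u_1\rangle
+2\langle f,\iota Px+\bphi\rangle+\langle f,P^\sharp f\rangle-2\langle x,\gen\bphi\rangle .
\]
By \eqref{ricF} and \eqref{phi}, this integrand equals
\[
\langle Ru_1,u_1\rangle+2\langle u_1,w\rangle+\langle HSx,Sx+2B^\top\psi\rangle
+\langle Cu_2,\bphi+\psi\rangle .
\]
Since $RH=E$ and $Eu_1=u_1$, completing the square gives
\begin{equation}\label{square}
2J_1=\langle P(0)x_0,x_0\rangle+c(u_2)+\int_0^T\langle R(u_1+Hw),u_1+Hw\rangle dt .
\end{equation}
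Here
$c(u_2)=2\langle x_0,\phi(0)\rangle+\int_0^T\big(\langle Cu_2,\bphi+\psi\rangle-\langle HB^\top\psi,B^\top\psi\rangle\big)dt$
does not depend on $u_1$, and $c(0)=0$. Inserting $u_1=-Hw$ in \eqref{state} gives a linear equation with exactly one solution, and the resulting control satisfies $u_1=Eu_1$. We have proved the following result.

\vspace{2mm}
\noindent{\bf Theorem 2.1}\quad{\it Let $P$ be a regular solution of \eqref{ricF} with $E=E_1$. For every $u_2\in\mathcal U_2$, the follower's unique optimal control is
\begin{equation}\label{u1}
u_1^*=-H\big(Sx+B^\top\bphi+B^\top P^\sharp Cu_2\big),
\end{equation}
where $\bphi$ solves \eqref{phi}.}

\subsection{Problem of the leader}

Let $\mathsf A,\mathsf B,\mathsf C,\mathsf D,\mathsf F$ be arbitrary bounded measurable filter matrices of compatible sizes. We minimize $J_2$ over $u_2\in\mathcal U_2$, subject to
\begin{equation}\label{lead}
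\left\{\begin{aligned}
dx&=(\mathsf Ax+\mathsf B\bphi+\mathsf Cu_2)\cdot dW,& x(0)&=x_0,\\
\gen\bphi&=\mathsf F^*\bphi+\mathsf Du_2,& \phi(T)&=0 .
\end{aligned}\right.
\end{equation}
For each $u_2$ one solves first for $\bphi$ and then for $x$. The response \eqref{u1} leads to \eqref{lead} with
\begin{equation}\label{true}
\mathsf A=\mathsf F=A-BHS,\quad \mathsf B=-BHB^\top,\quad
\mathsf C=C+\mathsf BP^\sharp C,\quad \mathsf D=PC_0+\mathsf A^*P^\sharp C .
\end{equation}
The leader's state equation (2.21) of \cite{SWX} also has this form. In the notation of that paper, take $\bphi=(\hat\phi,\hat\beta_1,0,\hat\beta_3)$ and, for $i=0,\dots,3$,
\begin{equation}\label{printed}
\begin{gathered}
\mathsf A_i=A_i+L_{i1}E_1,\qquad
(\mathsf B_{ij})_{j=0}^3=[\,L_{i2}\ \ L_{i3}\ \ 0\ \ L_{i4}\,],\qquad
\mathsf C_i=C_i+L_{i5}E_1,\\
\mathsf F^*=[\,L_0\ \ L_1\ \ 0\ \ L_3\,],\qquad \mathsf D=L_4E_1 .
\end{gathered}
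\end{equation}

{\bf Step 1. The optimality system.}\quad Put $V=N_2^{-1}E_2$, and adjoin to \eqref{lead} the equations
\begin{equation}\label{adj}
\left\{\begin{aligned}
dp&=(\mathsf Fp+\mathsf B^*\by)\cdot dW,& p(0)&=0,\\
\gen\by&=\mathsf A^*\by+Q_2x,& y(T)&=G_2x(T),\\
u_2&=-V(\mathsf C^*\by+\mathsf D^*p).
\end{aligned}\right.
\end{equation}
Suppose that $(x,\bphi,p,\by,u_2)$ solves \eqref{lead} and \eqref{adj} on $[t,T]$, with arbitrary initial values at $t$. Let $(x',\bphi')$ solve \eqref{lead} on $[t,T]$ for a control $u_2'=E_2u_2'$, again with an arbitrary initial value. By \eqref{dual},
\begin{align*}
\langle x'(T),G_2x(T)\rangle-\langle x'(t),y(t)\rangle
&=\int_t^T\big(\langle\mathsf B\bphi'+\mathsf Cu_2',\by\rangle-\langle x',Q_2x\rangle\big)ds,\\
-\langle p(t),\phi'(t)\rangle
&=\int_t^T\big(\langle\mathsf B^*\by,\bphi'\rangle-\langle p,\mathsf Du_2'\rangle\big)ds .
\end{align*}
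Subtract the second line from the first. The $\mathsf B$ terms cancel, and $\langle u_2',\mathsf C^*\by+\mathsf D^*p\rangle=-\langle u_2',N_2u_2\rangle$. Hence
\begin{equation}\label{key}
\langle G_2x(T),x'(T)\rangle+\int_t^T\big(\langle Q_2x,x'\rangle+\langle N_2u_2,u_2'\rangle\big)ds
=\langle y(t),x'(t)\rangle-\langle p(t),\phi'(t)\rangle .
\end{equation}
Now take $t=0$, $x(0)=x_0$ and $p(0)=x'(0)=0$. The control $u_2+u_2'$ has the state $x+x'$, and \eqref{key} says that the cross term in its cost is zero. Therefore
\begin{equation}\label{opt}
J_2(u_2+u_2')\ge J_2(u_2)+\frac\delta2\int_0^T\|u_2'\|^2dt\qquad\text{for all }u_2'\in\mathcal U_2 .
\end{equation}
So any solution of \eqref{lead} and \eqref{adj} gives the unique optimal control.

\vspace{1mm}
{\bf Step 2. Decoupling.}\quad Set $X=(x,p)$, $Y=(y,\phi)$, $Z_i=(z_i,\beta_i)$ and $\bY=(Y,Z_1,Z_2,Z_3)$. After substituting for $u_2$, equations \eqref{lead} and \eqref{adj} become
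\begin{equation}\label{ham}
\left\{\begin{aligned}
dX&=(\cA X+\cB\bY)\cdot dW,& X(0)&=(x_0,0),\\
\gen\bY&=\cA^*\bY+\cQ X,& Y(T)&=\diag(G_2,0)X(T),
\end{aligned}\right.
\end{equation}
with the blocks, for $i,j=0,\dots,3$,
\begin{equation}\label{blocks}
\cA_i=\begin{pmatrix}\mathsf A_i&-\mathsf C_iV\mathsf D^*\\0&\mathsf F_i\end{pmatrix},\quad
\cB_{ij}=\begin{pmatrix}-\mathsf C_iV\mathsf C_j^*&\mathsf B_{ij}\\(\mathsf B_{ji})^*&0\end{pmatrix},\quad
\cQ=\begin{pmatrix}Q_2&0\\0&-\mathsf DV\mathsf D^*\end{pmatrix}.
\end{equation}
The leader's Riccati equation, for a $2n\times2n$ filter matrix $\cP$, is
\begin{equation}\label{ricL}
\dot\cP+\cP\Gamma_0+\cA^*\Lambda+\cQ=0,\qquad \cP(T)=\diag(G_2,0),
\end{equation}
where the block columns $\Lambda=(\Lambda_i)_{i=0}^3$ and $\Gamma=(\Gamma_i)_{i=0}^3$ are
\begin{equation}\label{Lambda}
\Lambda=(I-\cP^\sharp\cB)^{-1}(\iota\cP+\cP^\sharp\cA),\qquad \Gamma=\cA+\cB\Lambda .
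\end{equation}
We use the following hypothesis for now. Theorem 3.2 will show that it always holds.

\vspace{1mm}
\noindent{\bf (H2)}\quad{\it Equation \eqref{ricL} has a solution on $[0,T]$ with $(I-\cP^\sharp\cB)^{-1}$ bounded.}
\vspace{1mm}

Let $X$ solve $dX=\Gamma X\cdot dW$ with $X(0)=(x_0,0)$, and put $\bY=\Lambda X$. The forward equation in \eqref{ham} holds by the definition of $\Gamma$. By \eqref{Lambda} we have $\Lambda=\iota\cP+\cP^\sharp\Gamma$. Thus $Y=\cP X$, which gives the terminal condition. Lemma 2.1 and \eqref{ricL} then give
\[
\gen\bY=\gen(\iota\cP X+\cP^\sharp\Gamma X)=-\dot\cP X-\cP\Gamma_0X=\cA^*\bY+\cQ X .
\]
So \eqref{ham} holds. By Step 1, the optimal control is $u_2^*=K_2X$, where
\[
K_2=-V\Big(\sum_{i=0}^3[\,\mathsf C_i^*\ \ 0\,]\Lambda_i+[\,0\ \ \mathsf D^*\,]\Big).
\]

It remains to write this in terms of the estimates. Lemma 2.1 with $M=E_1E_2,\ E_2,\ E_1,\ I$, together with \eqref{values}, gives
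\begin{equation}\label{filters}
\left\{\begin{aligned}
d\XX&=\sum_{i=0,3}\Gamma_i^{11}\XX\,dW_i,\\
d\check X&=\sum_{i=0,2,3}\big[\Gamma_i^{11}\XX+\Gamma_i^{01}(\check X-\XX)\big]dW_i,\\
d\hat X&=\sum_{i=0,1,3}\big[\Gamma_i^{11}\XX+\Gamma_i^{10}(\hat X-\XX)\big]dW_i,\\
dX&=\sum_{i=0}^3\big[\Gamma_i^{11}\XX+\Gamma_i^{01}(\check X-\XX)+\Gamma_i^{10}(\hat X-\XX)
+\Gamma_i^{00}(X-\hat X-\check X+\XX)\big]dW_i,
\end{aligned}\right.
\end{equation}
with all four processes starting at $(x_0,0)$. This is a linear system with ordinary matrix coefficients. Its solution is unique, so it may equally be taken as the definition of the four processes. Finally, $K_2^{00}=K_2^{10}=0$, because $V$ contains the factor $E_2$. This completes the proof of the main theorem.

\vspace{2mm}
\noindent{\bf Theorem 2.2}\quad{\it Assume {\rm(H2)}. Let $(\XX,\check X,\hat X,X)$ solve \eqref{filters}, and put $Y=\cP X$ and $Z_i=\Lambda_iX$. Then $\XX,\check X,\hat X$ are the estimates of $X$, the optimality system \eqref{ham} holds, and
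\begin{equation}\label{u2}
u_2^*=K_2^{01}(\check X-\XX)+K_2^{11}\XX
\end{equation}
is the unique minimizer of $J_2$ over $\mathcal U_2$ subject to \eqref{lead}.}

\vspace{2mm}
\noindent{\it Remark 2.1.}\quad With the coefficients \eqref{printed}, this is the main theorem of \cite{SWX}, corrected as in Remark 2.2. The relation $Y=\cP X$ is their ansatz $Y=\cP_1X+\cP_2\hat X+\cP_3\check X+\cP_4\XX$. Their four Riccati equations are the coefficients of $I,E_1,E_2,E_1E_2$ in \eqref{ricL}. The first block row of $\cP^\sharp$ is zero, so $I-\cP^\sharp\cB$ is invertible exactly when the four matrices
\[
I-\diag(\cP^{a0},\cP^{0b},\cP^{ab})\,(\cB_{ij}^{ab})_{i,j=1}^3
\]
are invertible. The cases $ab=11,01,10,00$ are their conditions (A2.2), (A2.3), (A2.4), (A2.5), in that order.

\vspace{2mm}
\noindent{\it Remark 2.2.}\quad In this comparison, the printed matrices of \cite{SWX} must be replaced by those obtained from \eqref{blocks}--\eqref{Lambda}. To see that a change is needed, take $dx=u_2dt$ and $x_0=N_1=N_2=G_2=1$, with the other weights zero. The printed hypotheses hold for small $T$. The printed matrices $\mathcal C_0$ and $\widetilde{\mathcal C}_0$ both equal $\diag(-1,0)$, so the control is counted twice. The printed optimality system then reads $\dot x=-2y$, $y\equiv x(T)$, and gives $u_2=-y=-1/(1+2T)$. The optimal control is $-1/(1+T)$.

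\section{Solvability of the Riccati equations}

We use the following form of the continuation theorem for ordinary differential equations. Consider a compact set of pairs (time, unknown) that contains the terminal datum. Suppose that, on a neighborhood of this set, the right-hand side is bounded, measurable in time and uniformly Lipschitz in the unknown. Suppose also that the local solution stays in the compact set for as long as it exists. Then it extends uniquely to $[0,T]$, because all the backward Picard steps can be given the same length.

\subsection{Equation of the follower}

Assume (H1), and take $E=E_1$. We seek $P=\Pi_0(I-E_1)+\Pi_1E_1$ with symmetric matrices $\Pi_0,\Pi_1$. Then $(P^\sharp)^{ab}=\diag(0,\Pi_a,\Pi_0,\Pi_a)$, and the values of \eqref{ricF} do not depend on $b$. Since $H^{0b}=0$, the value at $a=0$ is the linear equation
\[
\dot\Pi_0+\Pi_0A_0+A_0^\top\Pi_0+\sum_{i=1}^3A_i^\top\Pi_0A_i+Q_1=0,\qquad\Pi_0(T)=G_1 .
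\]
The value at $a=1$ is an equation for $\Pi_1$. It is the equation for $P_1$, except that every term coming from $W_2$ carries $\Pi_0$ in place of the unknown. This is the correction called for by Example 1.1. It disappears when $A_2=B_2=0$.

Start the system at time $t$ from $v\in\mathbb R^n$, with $u_2=0$. By It\^o's formula, $\langle\Pi_0(t)v,v\rangle$ is the value of $2J_1$ at $u_1=0$. By \eqref{square} on $[t,T]$ with $E=I$, the minimum of $2J_1$ over all adapted controls is $\langle P_1(t)v,v\rangle$. If $P$ is a regular solution on $[t,T]$, the same identity with $E=E_1$ shows that the minimum over the follower's controls is $\langle\Pi_1(t)v,v\rangle$. Therefore
\[
P_1(t)\le\Pi_1(t)\le\Pi_0(t).
\]
These inequalities define a compact set of pairs $(t,\Pi_1)$. On it $R\ge N_1+\sum_{i=1}^3B_i^\top P_1B_i$, which is uniformly positive by (H1). The continuation theorem applies and gives the next statement.

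\vspace{2mm}
\noindent{\bf Theorem 3.1}\quad{\it Under {\rm(H1)}, equation \eqref{ricF} with $E=E_1$ has a regular solution on $[0,T]$.}

\vspace{2mm}
The same argument, with the bounds $0\le P_1\le\Pi_0$, recovers the classical fact that (H1) holds when $N_1$ is uniformly positive definite.

\subsection{Equation of the leader}

We return to the general coefficients of \eqref{lead}. Let $\cJ=\diag(I_n,-I_n)$, acting block by block on $(\mathbb R^{2n})^4$. We need the usual estimate for an equation $\gen\by=M\by+h$:
\begin{equation}\label{bsde}
\|y(t)\|^2\le c\Big(\|y(T)\|^2+\int_t^T\|h\|^2ds\Big),
\end{equation}
where $c$ depends only on $T$ and $\sup|M|$. To obtain it, take $x=y$ in \eqref{dual}, absorb the terms linear in the $z_i$ by Young's inequality, and apply Gronwall's lemma.

\vspace{1mm}
{\bf Step 1. A bound for $\cP$.}\quad Let $\cP$ solve \eqref{ricL} on $[t,T]$ with $(I-\cP^\sharp\cB)^{-1}$ bounded. Start $dX=\Gamma X\cdot dW$ from any $X(t)=\xi\in L^2(\mathcal F_t;\mathbb R^{2n})$. As in Step 2 of Subsection 2.2, this yields a solution of \eqref{lead} and \eqref{adj} on $[t,T]$, with $(x(t),p(t))=\xi$ and $(y(t),\phi(t))=\cP(t)\xi$. In \eqref{key}, let the primed solution be this same solution. Then
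\begin{equation}\label{energy}
\langle G_2x(T),x(T)\rangle+\int_t^T\big(\langle Q_2x,x\rangle+\langle N_2u_2,u_2\rangle\big)ds
=\langle\cJ\cP(t)\xi,\xi\rangle .
\end{equation}
On the other hand, \eqref{bsde} applied to $\by$ and to $\bphi$ gives
\[
\|\cP(t)\xi\|^2\le c\Big(\|G_2x(T)\|^2+\int_t^T\big(\|Q_2x\|^2+\|\mathsf Du_2\|^2\big)ds\Big).
\]
We have $G_2^2\le|G_2|G_2$, $Q_2^2\le|Q_2|Q_2$ and $N_2\ge\delta I$. Comparison with \eqref{energy} therefore gives
\[
\|\cP(t)\xi\|^2\le\kappa\langle\cJ\cP(t)\xi,\xi\rangle,
\]
with a constant $\kappa>|G_2|$ that depends only on $T$, $\delta$ and the bounds of the data.

For $t>0$ and $v\in\mathbb R^{2n}$, choose $\xi=W_2(t)^{1-a}W_1(t)^{1-b}v$. Then $E_1\xi=a\xi$ and $E_2\xi=b\xi$, so $\cP(t)\xi=\cP^{ab}(t)\xi$. It follows that each value $\cP^{ab}(t)$ lies in the set $\mathcal K$ of $2n\times2n$ matrices $M$ satisfying
\begin{equation}\label{coco}
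\|Mv\|^2\le\kappa\langle\cJ Mv,v\rangle\qquad\text{for all }v .
\end{equation}
The case $t=0$ follows by continuity. The set $\mathcal K$ contains $\diag(G_2,0)$. It is compact, because it is closed and \eqref{coco} implies $|M|\le\kappa$.

\vspace{1mm}
{\bf Step 2. A bound for the inverse.}\quad Let $\cP$ be any filter matrix whose four values lie in $\mathcal K$. Fix $a,b$ and a time $s$, and put $M=(\cP^\sharp)^{ab}$ and $L=\cB^{ab}(s)$. By \eqref{sharp}, $M$ satisfies \eqref{coco} on $\mathbb R^{8n}$. For $w=(\eta_i,\zeta_i)_{i=0}^3\in\mathbb R^{8n}$, the contributions of $\mathsf B$ to $\langle\cJ w,Lw\rangle$ cancel by \eqref{blocks}, and there remains
\[
\langle\cJ w,Lw\rangle=-b\,\big\|N_2^{-1/2}(\mathsf C^{ab})^\top\eta\big\|^2\le0 .
\]
Put $r=(I-ML)w$, so that $MLw=w-r$. Taking $v=Lw$ in \eqref{coco}, we get
\[
\|w\|^2-2\|w\|\,\|r\|\le\|w-r\|^2\le\kappa\langle\cJ(w-r),Lw\rangle\le\kappa|L|\,\|r\|\,\|w\| .
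\]
Hence $\|w\|\le(2+\kappa|L|)\|r\|$. So $I-ML$ is invertible, and its inverse is bounded uniformly in $s,a,b$ and $\cP$.

By the Neumann series, a uniform bound persists when the values of $\cP$ range over a small fixed neighborhood of $\mathcal K$. There the right-hand side of \eqref{ricL} is bounded and Lipschitz in these values. By Step 1, the continuation theorem applies to the compact set $[0,T]\times\mathcal K^4$. This proves the following.

\vspace{2mm}
\noindent{\bf Theorem 3.2}\quad{\it Let the coefficients of \eqref{lead} be bounded measurable filter matrices, and let $Q_2,G_2,N_2$ satisfy the standing assumptions. For every $T>0$, equation \eqref{ricL} has a unique solution on $[0,T]$, and $(I-\cP^\sharp\cB)^{-1}$ is bounded. Thus {\rm(H2)} holds and may be omitted from Theorem 2.2.}

\vspace{2mm}
Finally, take the coefficients \eqref{true}. Substituting $u_2^*=K_2X$ and $\bY=\Lambda X$ in \eqref{u1} gives $u_1^*=K_1X$, where
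\[
K_1=-H\Big([\,S\ \ 0\,]+\sum_{i=0}^3[\,0\ \ B_i^\top\,]\Lambda_i+B^\top P^\sharp CK_2\Big).
\]
Here $K_1^{00}=K_1^{01}=0$, because $H$ contains the factor $E_1$. Both gains are bounded, and so is $\|X(t)\|$. The four theorems above now give the solution of the game.

\vspace{2mm}
\noindent{\bf Corollary 3.3}\quad{\it Under the standing assumptions and {\rm(H1)}, the game \eqref{state}--\eqref{cost} has a unique open-loop Stackelberg equilibrium. It is
\[
u_1^*=K_1^{10}(\hat X-\XX)+K_1^{11}\XX,\qquad u_2^*=K_2^{01}(\check X-\XX)+K_2^{11}\XX,
\]
where the estimates solve \eqref{filters}. Moreover $\sup_t\|u_j^*(t)\|<\infty$ for $j=1,2$.}

\section{Concluding remarks}

Once conditional expectations are counted among the coefficients, the calculation for overlapping information is the one for complete information, with $\cP^\sharp$ recording which noise each estimate retains. Identity \eqref{key} then does two jobs. Applied to a perturbation, it proves optimality. Applied to the solution itself, it bounds the Riccati solution.

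The argument relies on deterministic coefficients and on filtrations generated by independent components of the noise. Theorem 3.2 also relies on the signs of the leader's weights. We make no claim about random coefficients, information generated by noisy observations of the state, or indefinite weights such as those of the principal-agent example in \cite{SWX}.

\end{document}
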